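# A Short Proof of Error Bounds for Undiscounted Adaptive Dynamic Programming With Multiplicative Errors

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short proof of the error bounds of Liu, Li, and Wang for approximate value iteration in undiscounted deterministic optimal control. We assume that the optimal value function is at most a fixed multiple of the one-step cost, that the initial function lies between two nonnegative multiples of the optimal value function, and that the update errors are multiplicatively bounded. One two-sided inequality then reduces the analysis to a scalar affine recursion. Under the corresponding error conditions of Liu, Li, and Wang, the same induction covers approximate policy iteration and approximate optimistic policy iteration. Our hypotheses are weaker than theirs, and our bounds are at least as tight. A scalar example attains the bounds and shows that the threshold on the error cannot be raised.**

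***Index Terms*—Adaptive dynamic programming (ADP), error bounds, nonlinear systems, optimal control, policy iteration, value iteration.**

## I. Introduction

Adaptive dynamic programming (ADP) solves the Hamilton–Jacobi–Bellman (HJB) equation iteratively, with a function approximator representing each iterate. Every update therefore commits an error, which later updates inherit. A discount factor damps the inherited errors. In an undiscounted problem, the damping must come from the cost itself.

Rantzer [1] and Lincoln and Rantzer [2] obtained such damping by bounding the optimal value at the next state by a multiple of the current cost. Liu and Wei [3] studied value iteration with multiplicative approximation errors. Liu, Li, and Wang [4] proved two-sided bounds for this iteration in their main result, [4, Theorem 2], and gave versions for policy iteration and optimistic policy iteration in [4, Theorems 4 and 6]. Their proof follows the method of [1] and [2]. Heydari [5] treated errors bounded by a fraction of the state cost. He enclosed the iterates between two exact value iterations and pointed out that they may oscillate.

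A separate line of work rests on concavity. Du [6] proved geometric convergence for the exact iterates of certain increasing concave operators, and Ren and Stachurski [7] applied his theorem to dynamic programming. In receding horizon control, it is customary to bound a value function at the *current* state by a multiple of the current cost, as in Grüne and Rantzer [8]. Granzotto *et al.* [9] used related conditions to analyze stopping rules for exact value iteration.

In this paper, we combine these last two ideas. Assumption 1 below bounds the one-step cost from below by a quantity that does not depend on the control, so the bound passes directly through the minimization. This yields both sides of a one-step estimate at once. The three error theorems of [4] then follow by iterating an affine map of the real line. Under the stronger assumption used in [4], the one-step estimate is due to [1] and [2], and the decomposition in its proof is the classical chord argument for concave operators. Our contribution is the resulting short proof of the theorems of [4], together with their sharp constants. The proofs use the HJB equation and no result from the cited papers.

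Section II states the problem. Section III proves the main theorem, and Sections IV and V give its two variants. Section VI contains examples, and Section VII concludes.

Throughout, inequalities between functions are pointwise on $\mathbb{R}^n$, and $\Omega\subset\mathbb{R}^n$ is compact. A superscript on a mapping denotes repeated composition.

## II. Problem Formulation

We study the system

$$x_{k+1}=f(x_k,u_k),\qquad x_k\in\mathbb{R}^n,\quad u_k\in\mathbb{R}^m \tag{1}$$

with cost $\sum_{k\ge0}U(x_k,u_k)$. The utility $U$ is continuous and nonnegative, which includes the quadratic utility of [4]. For a function $V\ge0$, put

$$H(x,u,V)=U(x,u)+V(f(x,u)),\qquad (\mathcal{T}V)(x)=\inf_u H(x,u,V). \tag{2}$$

The infimum need not be attained. As in [4], the optimal value function $V^*\ge0$ is taken to satisfy the HJB equation

$$\mathcal{T}V^*=V^*. \tag{3}$$

*Assumption 1:* There is a constant $0<\lambda<\infty$ such that

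$$V^*(x)\le(1+\lambda)U(x,u)\qquad\forall x,u. \tag{4}$$

The assumption made in [4] is

$$V^*(f(x,u))\le\lambda U(x,u)\qquad\forall x,u. \tag{5}$$

It implies (4) with the same $\lambda$, because $V^*(x)\le U(x,u)+V^*(f(x,u))$ by (3). Setting $u=0$ in (4) shows that $V^*$ is finite, and bounded on $\Omega$. We write

$$\rho=\frac{\lambda}{1+\lambda},\qquad \varphi(t)=1+\rho(t-1). \tag{6}$$

Then (4) reads $U(x,u)\ge(1-\rho)V^*(x)$. The function $\varphi$ maps each of the intervals $[0,1]$ and $[1,\infty)$ into itself.

## III. Approximate Value Iteration

Section III-A estimates one exact update, and Section III-B adds the errors.

### A. Value Iteration

*Lemma 1:* Under Assumption 1, if $0\le a\le1\le b<\infty$ and $aV^*\le V\le bV^*$, then

$$\varphi(a)V^*\le\mathcal{T}V\le\varphi(b)V^*. \tag{7}$$

*Proof:* For all $x$ and $u$,

$$aH(x,u,V^*)+(1-a)U(x,u)\le H(x,u,V)\le bH(x,u,V^*)+(1-b)U(x,u) \tag{8}$$

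since the outer expressions equal $H(x,u,aV^*)$ and $H(x,u,bV^*)$. Because $1-a\ge0\ge1-b$, both inequalities remain true when the two explicit factors $U(x,u)$ are lowered to $(1-\rho)V^*(x)$. Now take the infimum over $u$, and use (3) and $t+(1-t)(1-\rho)=\varphi(t)$. ∎

Applying the lemma $k$ times gives

$$\varphi^k(a)V^*\le\mathcal{T}^kV\le\varphi^k(b)V^*,\qquad \varphi^k(t)=1+\rho^k(t-1). \tag{9}$$

This is Rantzer's estimate for exact value iteration, quoted as [4, Theorem 1].

### B. Error Bounds for Approximate Value Iteration

Fix constants $0<\underline{\epsilon}\le1\le\overline{\epsilon}<\infty$ for the rest of the paper. The error condition [4, (19)] is

$$\underline{\epsilon}\,\mathcal{T}\hat V_i\le\hat V_{i+1}\le\overline{\epsilon}\,\mathcal{T}\hat V_i,\qquad i\ge0. \tag{10}$$

To state the bounds in the form used in [4], let

$$B_i(\epsilon,t)=\epsilon\Big[1+\sum_{j=1}^{i}\rho^j\epsilon^{j-1}(\epsilon-1)+\rho^{i+1}\epsilon^i(t-1)\Big]. \tag{11}$$

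*Theorem 1:* Suppose that Assumption 1 and (10) hold, and that $\alpha V^*\le\hat V_0\le\beta V^*$ with $0\le\alpha\le1\le\beta<\infty$. Then

$$B_i(\underline{\epsilon},\alpha)V^*\le\hat V_{i+1}\le B_i(\overline{\epsilon},\beta)V^*,\qquad i\ge0. \tag{12}$$

If also $\overline{\epsilon}<1+1/\lambda$, the two bounds in (12) converge uniformly on $\Omega$ to the outer terms of

$$\frac{\underline{\epsilon}}{1+\lambda-\underline{\epsilon}\lambda}V^*\le\liminf_{i\to\infty}\hat V_i\le\limsup_{i\to\infty}\hat V_i\le\frac{\overline{\epsilon}}{1+\lambda-\overline{\epsilon}\lambda}V^*. \tag{13}$$

Thus $\hat V_i$ approaches this neighborhood of $V^*$ uniformly on $\Omega$.

*Proof:* Set $a_0=\alpha$, $b_0=\beta$, and

$$a_{i+1}=\underline{\epsilon}\,\varphi(a_i),\qquad b_{i+1}=\overline{\epsilon}\,\varphi(b_i). \tag{14}$$

Then $0\le a_i\le1\le b_i$ for all $i$, so Lemma 1 and (10) give, by induction,

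$$a_iV^*\le\hat V_i\le b_iV^*. \tag{15}$$

It remains to solve the recursion $c_{i+1}=\epsilon\varphi(c_i)$. It reads $c_{i+1}-1=(\epsilon-1)+\epsilon\rho(c_i-1)$, so

$$c_i-1=(\epsilon-1)\sum_{j=0}^{i-1}(\epsilon\rho)^j+(\epsilon\rho)^i(c_0-1).$$

Hence $c_{i+1}=\epsilon[1+\rho(c_i-1)]=B_i(\epsilon,c_0)$, which proves (12).

The affine map $\epsilon\varphi$ has slope $\epsilon\rho$, and this is less than one exactly when $\epsilon<1+1/\lambda$. In that case, $c_i$ tends to the fixed point $\epsilon/(1+\lambda-\epsilon\lambda)$. This proves (13). The bounds converge uniformly on $\Omega$ because $V^*$ is bounded there. ∎

*Remark 1:* Theorem 1 contains [4, Theorem 2]. The bounds [4, (21)] are (12) with $\rho^{i+1}$ replaced by the larger number $\rho^i$ in (11). Thus (12) is at least as tight, and its lower and upper coefficients are strictly better when $\alpha<1$ and $\beta>1$, respectively. The constants in (13) are those of [4, (22)]. The limit written there must be read as in (13), since $\hat V_i$ need not converge (Example 1).

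*Remark 2:* The argument in [4, (25)] adds a multiple of $\lambda U-V^*\circ f$ inside the minimum. The multiplier is chosen at each step, and for each side, to equalize the coefficients of $U$ and $V^*\circ f$. A growing sum is carried through the induction and then evaluated to find the limit. Here no multiplier is needed, and (8) handles both sides. The induction (15) contains no sum, and the limit is read off as a fixed point. The sum (11) serves only to match the form of the statement in [4].

## IV. Approximate Policy Iteration

Policy iteration selects a greedy policy and evaluates its infinite-horizon cost. For the approximate algorithm, [4, Theorem 4] assumes that the computed value functions satisfy

$$\underline{\epsilon}\,V^*\le\hat V_{i+1}\le\overline{\epsilon}\,\mathcal{T}\hat V_i,\qquad i\ge0. \tag{16}$$

*Theorem 2:* Suppose that Assumption 1 and (16) hold, and that $V^*\le\hat V_0\le\beta V^*$ with $1\le\beta<\infty$. Then

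$$\underline{\epsilon}\,V^*\le\hat V_{i+1}\le B_i(\overline{\epsilon},\beta)V^*,\qquad i\ge0. \tag{17}$$

If $\overline{\epsilon}<1+1/\lambda$, the upper bound converges uniformly on $\Omega$ to the last term of (13).

*Proof:* The inequality $\underline{\epsilon}V^*\le\hat V_i$ holds for all $i$ by hypothesis. If $\hat V_i\le b_iV^*$, then (16) and Lemma 1 with $a=\underline{\epsilon}$ give $\hat V_{i+1}\le b_{i+1}V^*$. The sequence $b_i$ and its limit were found in the proof of Theorem 1. ∎

## V. Approximate Optimistic Policy Iteration

Optimistic policy iteration stops each policy evaluation after $K\ge1$ steps. For the approximate algorithm, [4, Theorem 6] assumes that

$$\underline{\epsilon}\,\mathcal{T}^K\hat V_i\le\hat V_{i+1}\le\overline{\epsilon}\,\mathcal{T}\hat V_i,\qquad i\ge0. \tag{18}$$

*Theorem 3:* Suppose that Assumption 1 and (18) hold, and that $V^*\le\hat V_0\le\beta V^*$ with $1\le\beta<\infty$. Then

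$$\underline{\epsilon}\Big[1-\sum_{j=1}^{i}\rho^{Kj}\underline{\epsilon}^{\,j-1}(1-\underline{\epsilon})\Big]V^*\le\hat V_{i+1}\le B_i(\overline{\epsilon},\beta)V^*,\qquad i\ge0. \tag{19}$$

If $\overline{\epsilon}<1+1/\lambda$, the two bounds converge uniformly on $\Omega$ to the outer terms of

$$\frac{\underline{\epsilon}(1-\rho^K)}{1-\underline{\epsilon}\rho^K}V^*\le\liminf_{i\to\infty}\hat V_i\le\limsup_{i\to\infty}\hat V_i\le\frac{\overline{\epsilon}}{1+\lambda-\overline{\epsilon}\lambda}V^*. \tag{20}$$

*Proof:* Keep $b_i$ as in (14), but take $a_0=1$ and $a_{i+1}=\underline{\epsilon}\,\varphi^K(a_i)$. Then (9) and (18) give (15) by induction. The new recursion is the one already solved, with $\rho^K$ in place of $\rho$. Its solution is the lower coefficient in (19), and its limit is the lower coefficient in (20). ∎

*Remark 3:* Theorem 2 contains [4, Theorem 4] by Remark 1. The lower bounds of [4, Theorem 6] are (19) and (20) with $K$ replaced by one. Since $\rho^K\le\rho$, Theorem 3 contains that theorem as well. Neither proof needs the additional hypothesis $\hat V_0\ge\mathcal{T}\hat V_0$ of [4]. Conditions (16) and (18) are hypotheses here, as they are in those two theorems. We do not claim that they follow from separate error tolerances on the critic and the action network.

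## VI. Examples

*Example 1 (sharpness):* Given $\lambda>0$, take the scalar system $f(x,u)=\sqrt{\rho}\,x$ with $U(x,u)=x^2+u^2$. Then $V^*(x)=(1+\lambda)x^2$ and $V^*(f(x,u))=\lambda x^2$, so even (5) holds. Direct substitution gives

$$\mathcal{T}(tV^*)=\varphi(t)V^*,\qquad t\ge0.$$

We consider sequences of the form $\hat V_i=s_iV^*$.

1. *The upper bounds are attained.* The choice $s_i=b_i$ satisfies (10), (16), and (18), because $1\le\varphi^K(b_i)\le\varphi(b_i)$. It gives equality on the right of (12), (17), and (19).

2. *The lower bounds are attained.* The choice $s_i=a_i$ from (14) satisfies (10) and gives equality on the left of (12). For Theorems 2 and 3, let $s_0=1$ and let $s_{i+1}$ be the lower coefficient in (17) or (19). The left inequality of (16) or (18) is then an equality. The right inequality holds because $s_{i+1}\le s_i\le\varphi(s_i)$.

3. *The threshold cannot be raised.* If $\overline{\epsilon}\ge1+1/\lambda$, then $b_{i+1}\ge b_i+\overline{\epsilon}(1-\rho)$. The sequence in item 1 therefore diverges at every $x\ne0$.

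4. *The iterates need not converge.* Suppose $\underline{\epsilon}<\overline{\epsilon}<1+1/\lambda$. Let $s_0=1$ and $s_{i+1}=\epsilon_i\varphi(s_i)$, where $\epsilon_i$ alternates between $\underline{\epsilon}$ and $\overline{\epsilon}$. Then (10) holds. A limit $s$ would satisfy $\underline{\epsilon}\varphi(s)=\overline{\epsilon}\varphi(s)$, which is impossible because $\varphi(s)\ge1-\rho>0$.

*Example 2 (the weaker assumption):* Take $f(x,u)=x+u$ and $U(x,u)=x^2+p(p-1)u^2$ with $p>1$. The scalar Riccati equation gives $V^*(x)=px^2$, with optimal control $u=-x/p$. Thus (4) holds with $\lambda=p-1$. By the Cauchy–Schwarz inequality, the smallest constant in (5) is

$$\sup_{(x,u)\ne(0,0)}\frac{p(x+u)^2}{x^2+p(p-1)u^2}=p+\frac1{p-1}.$$

For $p=1.1$, Theorem 1 guarantees bounded iterates whenever $\overline{\epsilon}<11$. The criterion based on (5) requires $\overline{\epsilon}<1+1/11.1\approx1.09$.

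## VII. Conclusion

Under Assumption 1, a Bellman update moves the coefficients of a band $aV^*\le V\le bV^*$, with $0\le a\le1\le b$, toward one by the factor $\lambda/(1+\lambda)$. A multiplicative error then rescales them. These two facts prove the main theorem of [4] and, under conditions (16) and (18), its two variants. The resulting coefficients are the best possible under these hypotheses.
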